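\documentclass[12pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tV}{\widetilde{V}}

\title{Exact Indexability Conditions and Performance Guarantees for Rested Bandits with Constrained Arms and Hidden States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rested multi-armed bandits with hidden states and intermittently available arms are studied. Mehta, Meshram, Kaza and Merchant stated that such an arm is indexable when it has two hidden states, ordered rewards and no spontaneous recovery. We give a necessary and sufficient condition for \textit{indexability}, together with the index, for any finite hidden chain, any rewards and any availability probabilities. For fixed availability probabilities, all arms are indexable if and only if the discount factor is at most an explicit critical value. Above this value the earlier statement fails. We then prove performance guarantees for the index policy. When the arms have the same action-independent availability law and pay only while available, its worst-case ratio to the optimum is exactly the stationary probability of availability.
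\end{abstract}

\section{Introduction}

In a multi-armed bandit problem, a decision maker repeatedly selects one of $N$ Markovian arms so as to maximize expected discounted reward. The bandit is rested if an arm that is not played keeps its state. Gittins \cite{Gittins79} showed that it is then optimal to play an arm of largest index. Whittle \cite{Whittle88} extended the index to restless arms, which also move when they are not played. His index exists only for arms that are indexable, and even then the index policy can be far from optimal \cite{Ghosh22}. A survey is given in \cite{NinoMora23}.

In a hidden Markov bandit the state of an arm is seen only through a noisy signal. Rested arms of this kind are studied in \cite{Krishnamurthy09}, and restless arms in \cite{Meshram16,NinoMora26}. In these works an arm can be played at any time.

Availability constraints were considered by Dayanik, Powell and Yamazaki \cite{Dayanik08} in two models. In the first, an unavailable arm cannot be played. In the second, a broken arm can be repaired at a cost. They derived Whittle indices for both and showed that no index policy is always optimal. Mehta, Meshram, Kaza and Merchant \cite{Mehta17} adapted the second model to two hidden states and allowed a positive reward for playing an unavailable arm. Their Theorem~3 states that a rested arm which cannot recover on its own is indexable, with an index given by a stopping problem. The later papers \cite{Mehta18,Kaza19} treat restless constrained arms under restrictions on the discount factor or the transition probabilities. To our knowledge, no exact condition for indexability of rested constrained arms is known, nor any approximation ratio for their index policy.

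We supply both. Our results are the following.
\begin{enumerate}
\item Theorem~\ref{thm:main} characterizes the indexable arms and gives their index. It allows any number of hidden states and any rewards. It also allows repair and spontaneous recovery together.
\item Theorem~\ref{thm:critical} finds the exact range of discount factors in which all arms with given availability probabilities are indexable. Outside this range there are non-indexable arms satisfying the hypotheses of \cite[Theorem 3]{Mehta17}. One of the arms simulated in \cite{Mehta17} is among them. The stopping-time formula is nevertheless correct whenever such an arm is indexable.
\item Theorems~\ref{thm:repair} and~\ref{thm:recover} bound the loss of the index policy, for arms that need repair and for arms that recover on their own. The bounds do not depend on $N$, and they reduce to Gittins' theorem for arms that never fail. Theorem~\ref{thm:tight} shows that the second bound gives the exact worst-case ratio for identical action-independent availability.
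\end{enumerate}

Section~\ref{sec:model} describes the model and Section~\ref{sec:sab} the single-armed problem. Structural results are in Section~\ref{sec:struct}. Indexability is settled in Section~\ref{sec:index}, and the index policy is analyzed in Section~\ref{sec:perf}. Section~\ref{sec:num} gives numerical examples and Section~\ref{sec:concl} concludes.

\section{Preliminaries and Model Description}
\label{sec:model}

There are $N$ independent arms, and one is played in each slot $t=1,2,\dots$. We omit the arm subscript $n$ when possible. An arm has a hidden state $X(t)$ in a finite set and an observed availability $Y(t)\in\{0,1\}$, where $1$ means available. We write $A(t)=1$ if it is played and $A(t)=0$ if it is rested. Suppose that $X(t)=i$.
\begin{itemize}
\item If the arm is available and played, we call the play \emph{effective}. The arm earns $r_i$, emits a signal from a finite alphabet and moves to a new hidden state. The joint law of the signal and the new state, given $i$, is arbitrary.
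\item If the arm is unavailable and played, it earns $\eta_i$. This may be the reward of a substitute or, if negative, a repair cost. There is no signal and the hidden state is unchanged.
\item If the arm is rested, there is no reward or signal, and the hidden state is unchanged.
\end{itemize}

As in \cite{Mehta17}, the signals are the only source of information about $X(t)$. The belief $\pi(t)$, which is the conditional law of $X(t)$, therefore changes only at effective plays. We write $Pf(\pi)$ for the expected value of $f$ at the belief following an effective play at $\pi$. The expected rewards are
\[
\rho(\pi)=\sum_i\pi_i r_i,\qquad \xi(\pi)=\sum_i\pi_i\eta_i .
\]
Given the observed past, $Y(t+1)$ is drawn independently of the hidden states and the current signal, with
\[
\theta^a_y(\pi)=\Pr\big(Y(t+1)=1\mid \pi(t)=\pi,\ Y(t)=y,\ A(t)=a\big).
\]
These four functions of $\pi$ are arbitrary. In particular, $\theta^1_0$ is the probability that a repair succeeds, and $\theta^0_0$ is the probability of spontaneous recovery. The state of the arm is $s=(\pi,y)$. Only countably many states can be reached from a given one.

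Rewards in slot $t$ are discounted by $\beta^{t-1}$, where $0<\beta<1$. We denote the optimal expected total reward of the $N$-armed problem by $V^*$.

\begin{remark}
The \emph{two-state arm} of \cite{Mehta17} has $X(t)\in\{0,1\}$, and $\pi$ is identified with the probability of state $0$. An effective play moves state $i$ to state $0$ with probability $\mu_i$, independently of the signal. The rewards satisfy
\begin{equation}
0\le\eta_0<r_0<\eta_1<r_1\le1. \label{eq:order}
\end{equation}
Theorem~3 of \cite{Mehta17} also assumes $\theta^0_0\equiv0$.
\end{remark}

\section{Single-armed bandit problem}
\label{sec:sab}

Consider one arm that receives a subsidy $w\in\mathbb{R}$ whenever it is rested. We subtract the constant $w/(1-\beta)$ from all values, so that $w$ becomes a charge for each play. A policy $\phi$ then has value $R^\phi-wW^\phi$. Here $R^\phi$ is its expected discounted reward and $W^\phi$ is its expected discounted number of plays. Policies may be randomized and history dependent.

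Let $V(\pi;w)$ and $\tV(\pi;w)$ be the optimal values at $(\pi,1)$ and $(\pi,0)$. The subscripts $S$ and $NS$ indicate that the first action is to play and to rest. Omitting the arguments, the dynamic program is
\begin{equation}
\begin{aligned}
V_S&=\rho-w+\beta\big[\theta^1_1PV+(1-\theta^1_1)P\tV\big], &
V_{NS}&=\beta\big[\theta^0_1V+(1-\theta^0_1)\tV\big],\\
\tV_S&=\xi-w+\beta\big[\theta^1_0V+(1-\theta^1_0)\tV\big], &
\tV_{NS}&=\beta\big[\theta^0_0V+(1-\theta^0_0)\tV\big],
\end{aligned}
\label{eq:dp}
\end{equation}
with $V=\max\{V_S,V_{NS}\}$ and $\tV=\max\{\tV_S,\tV_{NS}\}$. Both $V$ and $\tV$ are nonnegative. As functions of $w$, all six values are convex, nonincreasing and Lipschitz with constant $1/(1-\beta)$.

Let $\mathcal{P}(\pi)$ be the set of policies that start at $(\pi,1)$ with a play. Then
\begin{equation}
V_S(\pi;w)=\sup_{\phi\in\mathcal{P}(\pi)}\big(R^\phi-wW^\phi\big),
\qquad 1\le W^\phi\le\frac1{1-\beta}. \label{eq:VS}
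\end{equation}
The pairs $(W^\phi,R^\phi)$ form a convex set, because two policies can be mixed by an initial coin toss. The policy that always plays has $W^\phi=1/(1-\beta)$, and we denote its reward by $\Psi(\pi)$.

\section{Structural results}
\label{sec:struct}

Define the following two functions of $\pi$:
\begin{equation}
L=\frac{\beta(1-\theta^0_1)}{(1-\beta)(1-\beta\theta^0_1+\beta\theta^1_0)},
\qquad
k=\frac{\beta(1-\beta)(\theta^1_0-\theta^0_0)}{1-\beta+\beta\theta^0_0}.
\label{eq:Lk}
\end{equation}
They satisfy $0\le L<1/(1-\beta)$ and $k>-(1-\beta)$. Starting from $(\pi,1)$, consider the policy that plays exactly when the arm is unavailable. It never changes the belief, and $L$ is its expected discounted number of plays. The first lemma shows that this policy and permanent rest are the only competitors of an effective play.

\begin{lemma}[Optimal actions]
\label{lem:actions}
For all $\pi$ and $w$ the following hold.
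\begin{enumerate}
\item $V=\max\{V_S,\,L(\xi-w)^+\}$, and resting is optimal at $(\pi,1)$ if and only if $V_S\le L(\xi-w)^+$.
\item Resting is optimal at $(\pi,0)$ if and only if $\xi-w+kV\le0$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:actions}. Next define the best reward rate, and the best reward rate among policies with at least $L(\pi)$ discounted plays:
\[
\nu(\pi)=\sup_{\phi\in\mathcal{P}(\pi)}\frac{R^\phi}{W^\phi},
\qquad
\nu_L(\pi)=\sup_{\phi\in\mathcal{P}(\pi):\ W^\phi\ge L(\pi)}\frac{R^\phi}{W^\phi}.
\]
By \eqref{eq:VS}, $V_S\le0$ if and only if $w\ge\nu$. The policy that plays only once shows that $\nu\ge\rho$.

\begin{lemma}[Subsidies below the substitute reward]
\label{lem:dual}
Fix $\pi$. We have $V_S(\pi;w)>L(\xi-w)$ for all $w\le\xi$ if and only if $\nu_L>\xi$.
\end{lemma}

The proof is in Appendix~\ref{app:dual}.

\section{Index policy for single-armed bandit}
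\label{sec:index}

Let $\mathcal{G}(w)$ be the set of states at which resting is optimal under subsidy $w$.

\begin{definition}
The arm is \emph{indexable} if $\mathcal{G}(w)\subseteq\mathcal{G}(w')$ whenever $w\le w'$. Its \emph{index} is then $w(s)=\inf\{w: s\in\mathcal{G}(w)\}$.
\end{definition}

\subsection{Exact condition for indexability}

\begin{theorem}
\label{thm:main}
The arm is indexable if and only if there is no belief $\pi$ with
\begin{equation}
\nu_L(\pi)\le\xi(\pi)<\nu(\pi). \label{eq:bad}
\end{equation}
The index of an indexable arm is as follows, where $\phi$ ranges over $\mathcal{P}(\pi)$.
\begin{enumerate}
\item If $\xi(\pi)<\nu(\pi)$, then
\[
w(\pi,1)=\nu,\qquad
w(\pi,0)=
\begin{cases}
\displaystyle\sup_\phi\frac{\xi+kR^\phi}{1+kW^\phi}&\text{if }k\ge0,\\[3mm]
\displaystyle\inf_\phi\frac{\xi+kR^\phi}{1+kW^\phi}&\text{if }k<0.
\end{cases}
\]
\item If $\xi(\pi)\ge\nu(\pi)$, then
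\[
w(\pi,1)=\sup_{\phi:\ W^\phi>L}\frac{R^\phi-L\xi}{W^\phi-L},\qquad w(\pi,0)=\xi .
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Fix $\pi$ and put $I_y=\{w:(\pi,y)\in\mathcal{G}(w)\}$. The arm is indexable exactly when $I_0$ and $I_1$ are closed upward for every $\pi$.

Let $h(w)=\xi-w+kV(\pi;w)$. This function is continuous, and its difference quotients are at most $-1+\max\{-k,0\}/(1-\beta)<0$. It therefore has a unique root. By Lemma~\ref{lem:actions}, $I_0$ is the half-line starting at this root. So only $I_1$ can violate indexability.

\emph{Case $\xi<\nu$.} By Lemma~\ref{lem:actions}, $I_1\cap[\xi,\infty)=[\nu,\infty)$, and in particular $\xi\notin I_1$. Hence $I_1$ is closed upward if and only if it contains no $w\le\xi$. By Lemmas~\ref{lem:actions} and~\ref{lem:dual}, this is equivalent to $\nu_L>\xi$.

If this holds, then $I_1=[\nu,\infty)$, and $V=V_S$ for $w\le\nu$. Since $h(\nu)=\xi-\nu<0$, the root of $h$ lies below $\nu$. It therefore solves $\xi-w+kV_S=0$. By \eqref{eq:VS}, the left side of this equation is the supremum (if $k\ge0$) or the infimum (if $k<0$) over $\phi$ of
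\[
(\xi+kR^\phi)-w(1+kW^\phi).
\]
The numbers $1+kW^\phi$ lie in a compact subset of $(0,\infty)$. This gives the formula for $w(\pi,0)$.

\emph{Case $\xi\ge\nu$.} Now $R^\phi\le\xi W^\phi$ for every $\phi$, and $[\xi,\infty)\subseteq I_1$. A subsidy $w\le\xi$ belongs to $I_1$ if and only if
\[
R^\phi-wW^\phi\le L(\xi-w)\quad\text{for all }\phi .
\]
If $W^\phi\le L$, this inequality holds because its left side is at most $(\xi-w)W^\phi$. If $W^\phi>L$, it says that $w\ge(R^\phi-L\xi)/(W^\phi-L)$, and this ratio is at most $\xi$. Thus $I_1$ is the half-line starting at the stated supremum. Finally, $V(\pi;\xi)=0$ by Lemma~\ref{lem:actions}, so $h(\xi)=0$.
\end{IEEEproof}

\begin{corollary}
\label{cor:suff}
Consider the conditions
\begin{equation}
\text{(a)}\quad L(\pi)\le1,\qquad\qquad
\text{(b)}\quad \Psi(\pi)\ge\frac{\xi(\pi)}{1-\beta}. \label{eq:ab}
\end{equation}
\begin{enumerate}
\item If at every $\pi$ at least one of (a) and (b) holds, the arm is indexable.
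\item Let $\theta^0_0\equiv0$. Suppose that (b) holds everywhere, or that the arm is indexable and $\xi<\rho$ everywhere. Then $V$ and $\tV$ are the values of optimally stopping the always-played arm, and the index is its Gittins index:
\begin{equation}
w(\pi,y)=\sup_{\tau\ge1}
\frac{\E\sum_{t=1}^{\tau}\beta^{t-1}\big[Y(t)\rho(\pi(t))+(1-Y(t))\xi(\pi(t))\big]}
{\E\sum_{t=1}^{\tau}\beta^{t-1}} . \label{eq:gittins}
\end{equation}
Here $\tau$ is the number of consecutive plays made by a stopping rule.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
1) Under (a) we have $\nu_L=\nu$, since $W^\phi\ge1$. Under (b), suppose that $\xi<\nu$. With a small probability use a policy having $R^\phi>\xi W^\phi$, and otherwise always play. The mixture has more than $L$ discounted plays and a reward rate above $\xi$. Hence $\nu_L>\xi$. In both cases \eqref{eq:bad} fails.

2) We have $V_S>L(\xi-w)$ for all $w<\xi$. Under (b), this follows from $V_S\ge(\xi-w)/(1-\beta)$. Under the other hypothesis, it follows from $\xi<\rho\le\nu$, Theorem~\ref{thm:main} and Lemma~\ref{lem:dual}. By Lemma~\ref{lem:actions}, $V=V_S^+$, and resting is optimal at $(\pi,1)$ exactly when $V_S\le0$. Also $\tV_{NS}=\beta\tV$. Therefore $\tV=\tV_S^+$, and resting is optimal at $(\pi,0)$ exactly when $\tV_S\le0$. These are the optimality equations of the stopping problem, which have a unique bounded solution.
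\end{IEEEproof}

\subsection{The critical discount factor}

\begin{theorem}
\label{thm:critical}
Fix availability probabilities $\theta^a_y$ that do not depend on the belief, and let
\begin{equation}
\beta^*=\frac{2}{2-\theta^1_0+\sqrt{(\theta^1_0)^2+4(1-\theta^0_1)}} . \label{eq:betastar}
\end{equation}
\begin{enumerate}
\item If $\beta\le\beta^*$, every arm with these probabilities is indexable.
\item If $\beta>\beta^*$, then $L>1$. Take any two-state arm with $\mu:=\min\{\mu_0,\mu_1\}>0$, with $0\le\eta_0<r_0<r_1\le1$, and with
\begin{equation}
r_1-\Big(1-\frac1L\Big)\mu(r_1-r_0)<\eta_1<r_1 . \label{eq:eta}
\end{equation}
This arm satisfies \eqref{eq:order} and is not indexable.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:Lk}, $L\le1$ is equivalent to $2\beta-1\le\beta^2\theta^0_1+\beta(1-\beta)\theta^1_0$. With $x=1/\beta>1$, this reads
\[
x^2-(2-\theta^1_0)x+\theta^0_1-\theta^1_0\ge0 .
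\]
The quadratic is nonpositive at $x=1$, and its larger root is $1/\beta^*$. Hence $L\le1$ if and only if $\beta\le\beta^*$. Part 1 now follows from Corollary~\ref{cor:suff}.

For part 2, put $w_0=r_1-\mu(r_1-r_0)\ge r_0$. The left inequality in \eqref{eq:eta} says that
\[
L(\eta_1-w_0)>r_1-w_0>0 .
\]
So $\eta_1>w_0$, and \eqref{eq:order} holds. Every belief that follows an effective play is a convex combination of $\mu_0$ and $\mu_1$. At such beliefs $\xi\le\rho\le w_0$, so $V=\tV=0$ there under subsidy $w_0$. At the belief $\pi=0$ we obtain
\[
V_S(0;w_0)=r_1-w_0<L(\eta_1-w_0),\qquad V_S(0;\eta_1)\ge r_1-\eta_1>0 .
\]
By Lemma~\ref{lem:actions}, the state $(0,1)$ lies in $\mathcal{G}(w_0)$ but not in $\mathcal{G}(\eta_1)$.
\end{IEEEproof}

\begin{remark}
We have $\beta^*<1$ whenever a rested arm can fail, that is, whenever $\theta^0_1<1$. Taking $\theta^0_0=0$ shows that \cite[Theorem 3]{Mehta17} does not hold as stated. The argument there, modelled on \cite{Dayanik08}, asserts inequality (b) of \eqref{eq:ab}. This inequality does not follow from \eqref{eq:order}, because effective plays can spoil a good hidden state. At a low subsidy it can then pay to wait for a failure and collect $\eta_1$ repeatedly. Since \eqref{eq:order} gives $\xi<\rho$, Theorem~\ref{thm:main} shows that an arm of \cite{Mehta17} is indexable exactly when $\nu_L>\xi$ everywhere. Its index is then \eqref{eq:gittins}.
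\end{remark}

\section{Performance of the index policy}
\label{sec:perf}

We return to $N$ arms, and assume in this section that all rewards are nonnegative. The \emph{index policy} plays an arm of largest index. Ties are broken in favour of available arms, and then by arm number. Its expected reward is denoted by $V^I$.

We use some classical facts \cite{Whittle80,ElKaroui93}. Let $s_0=s,s_1,\dots$ be a Markov chain with a bounded reward $q\ge0$ and a discount factor $\delta\in[0,1)$. Let $\gamma$ be its Gittins index, and put
\[
U(s;m)=\sup_{\tau\ge0}\E\sum_{j<\tau}\delta^j\big(q(s_j)-m\big),\qquad
\tau(m)=\inf\{j\ge0:\gamma(s_j)\le m\}.
\]
The stopping time $\tau(m)$ is optimal. We have $U(s;m)=0$ if and only if $m\ge\gamma(s)$, and continuing is optimal if $m\le\gamma(s)$.

Let $J$ be independent of the chain, with $\Pr(J\ge j)=\delta^j$ and the convention $0^0=1$. Put $M(s)=\min_{j\le J}\gamma(s_j)$. Then $0\le M(s)\le\gamma(s)$, and
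\begin{equation}
\Pr(M(s)\le u)=\E\,\delta^{\tau(u)},\qquad
\E\max\{M(s),m\}=m+(1-\delta)U(s;m). \label{eq:M}
\end{equation}
The second identity holds because $U$ vanishes for large $m$ and has the subgradient $-\Pr(M(s)>m)/(1-\delta)$ at $m$. Together with the optimality equation for $U$, it gives
\begin{equation}
\E\max\{M(s),m\}=(1-\delta)q(s)+\delta\,\E\max\{M(s_1),m\}
\quad\text{for }m\le\gamma(s). \label{eq:step}
\end{equation}
Finally, a classical rested bandit made of $N$ independent such chains, with $\delta=\beta$, has optimal value
\begin{equation}
V^G=\frac{\E\max_nM_n}{1-\beta}
=\frac1{1-\beta}\int_0^\infty\Big(1-\prod_n\E\,\beta^{\tau_n(u)}\Big)\,du . \label{eq:whittle}
\end{equation}
Here and below, the variables $M_n$ of different arms are independent. Our proofs also use Weber's idea of prevailing charges \cite{Weber92}.

\subsection{Arms that need repair}

The first guarantee concerns the index \eqref{eq:gittins}. The arms may differ, and their availability may depend on the belief.

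\begin{theorem}
\label{thm:repair}
Let $\theta\in[0,1]$. Suppose that every arm satisfies $\theta^0_0=0$, $\theta^0_1\ge\theta$ and condition (b) of \eqref{eq:ab}, at all beliefs. Then, from every initial state,
\[
V^I\ge\frac{1-\beta}{1-\beta\theta}\,V^* .
\]
\end{theorem}

\begin{IEEEproof}
Apply the facts above to the always-played chain $(\pi,y)$ of each arm, with $\delta=\beta$. By Corollary~\ref{cor:suff}, $\gamma$ is the index of the arm, and $U$ equals $V$ or $\tV$ according to $y$.

\emph{Step 1: $V^*\le V^G$.} Condition (b) gives $\xi-w\le(1-\beta)V$. If $\tV>V$ at some $(\pi,w)$, then \eqref{eq:dp} would give $\tV_S<\tV$ and $\tV_{NS}<\tV$, which is impossible. Hence $\tV\le V$.

It follows that a failure does not raise the index of an arm. By \eqref{eq:M} and \eqref{eq:whittle}, conditioning on the other arms, a failure does not raise $V^G$ either. A transition of our system is a transition of the classical bandit followed by failures of some rested arms. So $V^G$ is a bounded supersolution of our optimality equation, and $V^*\le V^G$.

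\emph{Step 2: a formula for $V^I$.} Run the index policy. Let $G_t$ be the minimum, over slots $1,\dots,t$, of the largest index. We claim that every arm rested in slot $t$ has index at most $G_t$.

This is clear for $t=1$. If it holds in slot $t$, those arms still have index at most $G_t$ in slot $t+1$. There are then two cases. Either the arm just played has index above $G_t$, so it is played again and $G_{t+1}=G_t$. Or $G_{t+1}$ is the largest index in slot $t+1$. The claim follows in both cases.

Let $n$ be the arm played in slot $t$, and put $D_t=U_n(s_n(t);G_t)$. Then $U_n(s_n(t+1);G_t)=D_{t+1}$. This holds by definition in the first case, and both sides vanish in the second. The played arm has index at least $G_t$, so
\[
\E D_t=\E\big[q_n(s_n(t))-G_t\big]+\beta\,\E D_{t+1}.
\]
Since $D_1=0$ and $G_t\ge0$, summation gives
\begin{equation}
V^I=\E\sum_t\beta^{t-1}G_t=\int_0^\infty\E\sum_t\beta^{t-1}\mathbf{1}\{G_t>u\}\,du. \label{eq:VI}
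\end{equation}

\emph{Step 3: a bound for each $u$.} For a joint state $\underline{s}$, put
\[
z_l(s_l)=\E_{s_l}(\beta\theta)^{\tau_l(u)},\qquad F(\underline{s})=1-\prod_lz_l(s_l).
\]
If all indices are at most $u$, then $F=0$. Otherwise the played arm $n$ has index above $u$. Writing primes for the next state, we then have $z_n(s_n)=\beta\theta\,\E z_n(s_n')$.

Put $p_n=1-\E z_n(s_n')$, and $p_l=1-z_l(s_l)$ for $l\ne n$. A rested arm keeps its state with probability at least $\theta$. Hence $\E z_l(s_l')\le1-\theta p_l$ for $l\neq n$, and this also holds for $l=n$. The function $x\mapsto1-\prod_l(1-xp_l)$ is concave on $[0,1]$ and vanishes at $0$. By independence of the arms,
\[
\beta\,\E F(\underline{s}')\ge\beta\Big(1-\prod_l(1-\theta p_l)\Big)
\ge\beta\theta\Big(1-\prod_l(1-p_l)\Big)=F(\underline{s})-(1-\beta\theta).
\]
Iterate this inequality until all indices are at most $u$. We obtain
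\[
(1-\beta\theta)\,\E\sum_t\beta^{t-1}\mathbf{1}\{G_t>u\}\ge F(\underline{s}(1))
\ge1-\prod_l\E\,\beta^{\tau_l(u)} .
\]
Integrating over $u$ and using \eqref{eq:whittle}, \eqref{eq:VI} and Step 1 completes the proof.
\end{IEEEproof}

\begin{remark}
The constant is exact for $\theta=1$ and for $\theta=0$. For $\theta=0$, take two available arms with $\eta_i=0$, $\theta^1_1=1$ and all other $\theta^a_y=0$. One pays $1+\varepsilon$ once and nothing afterwards, and the other pays $1$ forever. Then $V^I=1+\varepsilon$ and $V^*\ge1/(1-\beta)$.
\end{remark}

\subsection{Arms that recover on their own}

Call an arm \emph{self-recovering} if its $\theta^a_y$ do not depend on the belief, $\theta^1_0=\theta^0_0$, and all $\eta_i=0$. Playing it while it is unavailable then has no effect, as in the first model of \cite{Dayanik08}. Such an arm is indexable by Corollary~\ref{cor:suff}. Put
\[
\sigma=\frac{\beta\theta^0_0}{1-\beta+\beta\theta^0_0},\qquad
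\delta^a=\beta\big[\theta^a_1+(1-\theta^a_1)\sigma\big]\le\beta ,
\]
where the superscript in $\delta^a$ denotes the action. Thus $\delta^a$ is the expected discount from an available slot with action $a$ to the next available slot.

For $w\ge0$, \eqref{eq:dp} and Lemma~\ref{lem:actions} give
\begin{equation}
\tV=\sigma V,\qquad V=\big(\rho-w+\delta^1PV\big)^+ . \label{eq:self}
\end{equation}
For $w<0$ we have $V_S\ge-w/(1-\beta)>-Lw$, so playing is strictly better at $(\pi,1)$. Hence $w(\pi,1)$ is the Gittins index $\gamma(\pi)$ of the belief chain with reward $\rho$ and discount $\delta^1$. Also $w(\pi,0)=0$, since $k=0$.

From now on $M_n$ and $\tau_n$ refer to this belief chain for arm $n$, and
\[
\Phi(\underline{\pi})=\E\max_nM_n(\pi_n).
\]

\begin{lemma}[Upper bound]
\label{lem:upper}
For self-recovering arms, $V^*\le\Phi(\underline{\pi}(1))/(1-\beta)$.
\end{lemma}

The proof is in Appendix~\ref{app:upper}. A recovering arm can interrupt another arm at any time, so formula \eqref{eq:VI} no longer applies. We use a potential function instead.

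\begin{theorem}
\label{thm:recover}
Let all arms be self-recovering and available in the first slot. Then $V^I\ge\alpha V^*$ in each of the following cases.
\begin{enumerate}
\item $\max_n\delta^1_n\le\min_n\delta^0_n$, with $\alpha=\min_n\dfrac{1-\beta}{1-\delta^1_n}$.
\item Arm $n$ has $\theta^a_y=\theta_n>0$ for all $a$ and $y$, with $\alpha=\min_n\theta_n$.
\end{enumerate}
\end{theorem}

Case 1 includes arms with common availability probabilities satisfying $\theta^1_1\le\theta^0_1$. It also includes any collection of self-recovering arms that fail only when played.

\begin{IEEEproof}
Let $c=(1-\beta)/\alpha$. Let $r$ denote the expected reward of the index policy in the current slot, and let primes denote the next slot. In each case we find a bounded potential $H$, initially equal to $\Phi$, such that
\begin{equation}
\E H\le c\,\E r+\beta\,\E H' . \label{eq:drift}
\end{equation}
Summing over slots gives $\Phi(\underline{\pi}(1))\le cV^I$, and Lemma~\ref{lem:upper} then proves the theorem.

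\emph{Case 1.} Put $f_l(1)=1$, $f_l(0)=\sigma_l$ and
\[
H(\underline{\pi},\underline{y})=\E\max_lf_l(y_l)M_l(\pi_l).
\]
Fix the current state, and let $e_l=\beta\,\E f_l(Y_l')$. If arm $l$ is available and receives action $a$, then $e_l=\delta^a_l$. If it is unavailable, then $e_l=\sigma_l=f_l(0)$. The next availabilities are independent of the next beliefs, so Jensen's inequality gives
\begin{equation}
\beta\,\E H'\ge\E\max_le_lM_l(\pi_l'). \label{eq:jensen}
\end{equation}
If no arm is available, the right side equals $H$.

Otherwise let $n$ be the played arm, and put
\[
O=\max_{l\ne n}f_l(y_l)M_l(\pi_l),\qquad \widehat O=\max_{l\ne n}e_lM_l(\pi_l),
\]
where an empty maximum is $0$. By hypothesis, $\widehat O\ge\delta^1_nO$. Condition on the variables $M_l$, $l\ne n$.

Suppose that $O>\gamma_n(\pi_n)$. Every available arm has $M_l\le\gamma_l(\pi_l)\le\gamma_n(\pi_n)$, so $O$ is attained by an unavailable arm. Hence $\max\{M_n(\pi_n),O\}=O\le\widehat O$.

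If instead $O\le\gamma_n(\pi_n)$, then \eqref{eq:step} gives
\begin{align*}
\E\max\{M_n(\pi_n),O\}
&=(1-\delta^1_n)r+\E\max\{\delta^1_nM_n(\pi_n'),\delta^1_nO\}\\
&\le c\,r+\E\max\{\delta^1_nM_n(\pi_n'),\widehat O\}.
\end{align*}
Since $r\ge0$, this last bound holds in both situations. Averaging and applying \eqref{eq:jensen} gives \eqref{eq:drift}.

\emph{Case 2.} Take $H=\Phi$. Here $\delta_l:=\delta^1_l=\beta\theta_l/(1-\beta+\beta\theta_l)$, so
\begin{equation}
\frac{\beta(1-\delta_l)}{\delta_l}=\frac{1-\beta}{\theta_l}\le c . \label{eq:c}
\end{equation}
Suppose that some arm $l$ is played effectively. For every $m\ge0$,
\[
\E\max\{M_l(\pi_l),m\}\le(1-\delta_l)r+\E\max\{M_l(\pi_l'),m\}.
\]
This follows from \eqref{eq:step} if $m\le\gamma_l(\pi_l)$, and otherwise the left side is $m$. Take $m$ to be the maximum of the other arms' variables, and note that $\beta(1-\delta_l)\le c$. We get
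\begin{equation}
c\,r+\beta\,\E\Phi'\ge\beta\Phi . \label{eq:follower}
\end{equation}
This also holds when no arm is available.

Now let $n$ be the lowest-numbered arm maximizing $\gamma_n(\pi_n)$ among all arms. If it is available, it is played. Every other $M_l$ is at most $\gamma_n(\pi_n)$, so \eqref{eq:step} gives $\Phi=(1-\delta_n)r+\delta_n\E\Phi'$. By \eqref{eq:c},
\begin{equation}
c\,r+\beta\,\E\Phi'\ge\frac{\beta}{\delta_n}\Phi . \label{eq:leader}
\end{equation}
In the first slot this implies \eqref{eq:drift}, since $\delta_n\le\beta$. In a later slot, given the current beliefs, arm $n$ is available with probability $\theta_n$. We have $\theta_n\beta/\delta_n+(1-\theta_n)\beta=1$, so averaging \eqref{eq:leader} and \eqref{eq:follower} gives \eqref{eq:drift}.
\end{IEEEproof}

\begin{theorem}
\label{thm:tight}
Fix $p_0,p_1\in(0,1)$, and let $\bar\theta=p_0/(1-p_1+p_0)$. Consider all bandits with $V^*>0$ whose arms are self-recovering, initially available, and have $\theta^a_y=p_y$. The number of arms, their hidden chains and the discount factor are arbitrary. Over this class,
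\[
\inf\frac{V^I}{V^*}=\bar\theta .
\]
\end{theorem}

\begin{IEEEproof}
All $\delta^a_n$ have a common value $\delta$. Case 1 of Theorem~\ref{thm:recover} applies, with
\begin{equation}
\alpha=\frac{1-\beta}{1-\delta}=\frac{1-\beta+\beta p_0}{1-\beta+\beta(1-p_1+p_0)}\ge\bar\theta . \label{eq:alpha}
\end{equation}

For the reverse inequality, fix an integer $K\ge2$ and a number $x>0$. Let $m\to\infty$ with $\beta=e^{-x\bar\theta/m}$. By \eqref{eq:alpha}, $1-\delta\sim x/m$, so the $m$th power $\delta^m$ tends to $e^{-x}$.

Take $K$ \emph{slow} arms, which pay $0$ at their first $m$ effective plays and $1$ at all later ones. Each is a deterministic chain on $m+1$ states, and its index when available is at least $\delta^m$. Take also $K$ \emph{steady} arms, which pay $(1-1/m)\delta^m$ at every effective play. The availability processes depend neither on $m$ nor on the policy, so we define them on one probability space. Put $\varepsilon=(1-\bar\theta)^K$.

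Playing a steady arm whenever one is available gives
\[
\liminf\,(1-\beta)V^*\ge(1-\varepsilon)e^{-x}.
\]
The index policy plays a steady arm only when no slow arm is available. Its reward from the steady arms, multiplied by $1-\beta$, is therefore at most $\varepsilon e^{-x}+o(1)$.

It remains to bound the reward from the slow arms. Let $T_1$ be the first slot by which some slow arm has been available $m$ times. Let $T_2$ be the first slot by which, for some pair of slow arms, there have been $2m$ slots with at least one of the two available. No slow arm pays up to slot $T_1$. Only one arm is played per slot, so at most one slow arm pays up to slot $T_2$. Their discounted reward, multiplied by $1-\beta$, is thus at most
\begin{equation}
\max_{n\text{ slow}}\ (1-\beta)\sum_{t>T_1}\beta^{t-1}Y_n(t)\ +\ \beta^{T_2}. \label{eq:slow}
\end{equation}
Apply the ergodic theorem to each availability chain and to each pair of them. Almost surely,
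\[
\frac1t\sum_{j\le t}Y_n(j)\to\bar\theta,\qquad
\frac{T_1}m\to\frac1{\bar\theta},\qquad
\frac{T_2}m\to\frac2{\bar\theta(2-\bar\theta)} .
\]
Summation by parts shows that \eqref{eq:slow} tends almost surely to $\bar\theta e^{-x}+e^{-2x/(2-\bar\theta)}$. It is bounded by $2$, so its expectation has the same limit. Therefore
\[
\limsup_{m\to\infty}\frac{V^I}{V^*}\le
\frac{\bar\theta+e^{-x\bar\theta/(2-\bar\theta)}+\varepsilon}{1-\varepsilon}.
\]
Letting $x$ and $K$ tend to infinity completes the proof.
\end{IEEEproof}

\section{Numerical Results}
\label{sec:num}

Table~\ref{tab:beta} evaluates \eqref{eq:betastar} for the four settings with identical availability in \cite[Section VI]{Mehta17}. That paper simulates $\beta=0.6$, $0.8$ and $0.95$. At $\beta=0.6$, all arms are indexable in all four settings. At $\beta=0.95$, non-indexable arms exist in the last three.

\begin{table}[ht]
\centering
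\caption{Critical discount factors}
\label{tab:beta}
\begin{tabular}{|c|c|c|c|c|}
\hline
Setting & $\theta^1_1$ & $\theta^1_0$ & $\theta^0_1$ & $\beta^*$\\ \hline
1 & 1 & 0 & 1 & 1\\
2 & 0.8 & 0 & 0.7 & 0.646\\
3 & 0.8 & 0.4 & 0.7 & 0.723\\
4 & 0.35 & 0.75 & 0.9 & 0.896\\ \hline
\end{tabular}
\end{table}

The third arm simulated there has
\[
(\mu_0,\mu_1)=(0.3,0.9),\qquad (r_0,r_1)=(0.25,0.8),\qquad (\eta_0,\eta_1)=(0.15,0.5).
\]
Take setting 2 with $\theta^0_0=0$ and $\beta=0.95$, so that $L>17$. After an effective play the belief lies in $[0.3,0.9]$, where $\rho\le0.635$ and $\xi\le0.395$. For $w=0.4$, it follows that $\tV=0$ and $V\le0.235/(1-0.76)<1$ on this interval. Hence
\[
V_S(0;0.4)<0.4+0.76<1.7<L(0.5-0.4),\qquad V_S(0;0.5)\ge0.3>0 .
\]
By Lemma~\ref{lem:actions}, the state $(0,1)$ is rested at subsidy $0.4$ and played at subsidy $0.5$. This arm is not indexable.

\section{Concluding remarks}
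\label{sec:concl}

We have determined which rested arms with hidden states and two-state availability are indexable, and we have found their index. The only obstruction is that it may pay to preserve a good belief and collect the substitute reward. We have also bounded the loss of the index policy, with the exact worst-case ratio for self-recovering arms with identical action-independent availability.

Some questions remain open. We do not know the best constant in Theorem~\ref{thm:repair} for $0<\theta<1$. Theorem~\ref{thm:recover} does not cover every collection of unequal availability chains. The examples in Theorem~\ref{thm:tight} use many hidden states, so a better ratio may hold for two-state arms. Arms whose hidden state moves while they are rested are not treated here.

\appendices

\section{Proof of Lemma~\ref{lem:actions}}
\label{app:actions}

Fix $\pi$ and $w$, and put
\[
\kappa=\frac{\beta(1-\theta^0_1)}{1-\beta\theta^0_1},\qquad
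\lambda_a=\frac{\beta\theta^a_0}{1-\beta+\beta\theta^a_0},\qquad
d=\frac{\xi-w}{1-\beta+\beta\theta^1_0}.
\]
Then $\kappa,\lambda_0,\lambda_1\in[0,1)$. Rearranging \eqref{eq:dp} gives
\begin{align*}
V_{NS}-V&=(1-\beta\theta^0_1)(\kappa\tV-V),\\
\tV_{NS}-\tV&=(1-\beta+\beta\theta^0_0)(\lambda_0V-\tV),\\
\tV_S-\tV&=(1-\beta+\beta\theta^1_0)(d+\lambda_1V-\tV).
\end{align*}
The larger of the last two expressions is zero. Hence $\tV=\max\{\lambda_0V,\,d+\lambda_1V\}$, and resting is optimal at $(\pi,0)$ exactly when $d+(\lambda_1-\lambda_0)V\le0$. Multiplying by $1-\beta+\beta\theta^1_0$ gives part 2.

For part 1, use the identity
\[
(1-\beta\theta^0_1)(1-\beta+\beta\theta^1_0)-\beta^2\theta^1_0(1-\theta^0_1)
=(1-\beta)(1-\beta\theta^0_1+\beta\theta^1_0).
\]
It shows that $\kappa d=(1-\kappa\lambda_1)L(\xi-w)$. Substituting the expression for $\tV$, we get
\[
\kappa\tV-V=\max\big\{-(1-\kappa\lambda_0)V,\ (1-\kappa\lambda_1)\big(L(\xi-w)-V\big)\big\}.
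\]
Thus $V_{NS}-V$ has the same sign as $L(\xi-w)^+-V$. If resting is optimal at $(\pi,1)$, this gives $V_S\le V=L(\xi-w)^+$. If it is not, this gives $V_S=V>L(\xi-w)^+$. Part 1 follows. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:dual}}
\label{app:dual}

If $\nu_L>\xi$, some $\phi\in\mathcal{P}(\pi)$ has $W^\phi\ge L$ and $R^\phi>\xi W^\phi$. For $w\le\xi$ we then have
\[
V_S\ge R^\phi-wW^\phi>(\xi-w)W^\phi\ge L(\xi-w).
\]

Conversely, let $\nu_L\le\xi$. The convex set $\{(W^\phi-L,\ R^\phi-\xi W^\phi):\phi\in\mathcal{P}(\pi)\}$ is then disjoint from the open quadrant $(0,\infty)^2$. By the separation theorem there are $c_1,c_2\ge0$, not both zero, such that
\[
c_1(W^\phi-L)+c_2(R^\phi-\xi W^\phi)\le0\quad\text{for all }\phi\in\mathcal{P}(\pi).
\]
The policy that always plays has $W^\phi>L$, so $c_2>0$. With $w=\xi-c_1/c_2\le\xi$, the inequality becomes $R^\phi-wW^\phi\le L(\xi-w)$. By \eqref{eq:VS}, $V_S(\pi;w)\le L(\xi-w)$. \hfill$\blacksquare$

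\section{Proof of Lemma~\ref{lem:upper}}
\label{app:upper}

Fix a policy for the $N$ arms. For one arm, put
\[
g_t=\min_{j\le t}\gamma(\pi(j))\ge0,\qquad D_t=f(Y(t))\,V(\pi(t);g_t),
\]
where $f(1)=1$ and $f(0)=\sigma$. By \eqref{eq:self}, $D_t$ is the single-armed optimal value under the charge $g_t$. The two actions have the same transition law when the arm is unavailable. Hence \eqref{eq:dp} gives
\[
\E D_t\ge\E\big[A(t)Y(t)\big(\rho(\pi(t))-g_t\big)\big]
+\beta\,\E\big[f(Y(t+1))\,V(\pi(t+1);g_t)\big].
\]
The last bracket equals $D_{t+1}$. Indeed, either $g_{t+1}=g_t$, or $g_t>g_{t+1}=\gamma(\pi(t+1))$ and both quantities vanish. Since $D_1=0$, the expected discounted reward from this arm is at most $\E\sum_t\beta^{t-1}A(t)Y(t)g_t$.

Generate in advance the belief chain of each arm, indexed by its effective plays. These chains are independent. Fix $u\ge0$. Arm $n$ has at most $\tau_n(u)$ effective plays with a charge above $u$. Only one arm is played in each slot, so the discounted number of all such plays is at most
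\[
\frac{1-\beta^{\sum_n\tau_n(u)}}{1-\beta}\le\frac{1-\prod_n(\delta^1_n)^{\tau_n(u)}}{1-\beta}.
\]
By \eqref{eq:M}, the right side has expectation $\Pr(\max_nM_n>u)/(1-\beta)$. Integrating over $u\ge0$ proves the lemma. \hfill$\blacksquare$

\end{document}
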